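\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Nonlinear Moments Beyond the Strip Condition:\\ An Exact Spectral Criterion for the Invariance Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system $\dot x=Ax+Bu$ has a moment at a linear exosystem $\dot\omega=S\omega$ as soon as $A$ and $S$ have no common eigenvalue. For nonlinear systems, Park, Jang, Astolfi, Shim, and Lee solve the invariance equation under the stronger strip condition and leave its relaxation open. We determine the weakest spectral condition that guarantees a local $\mathcal C^1$ solution for all smooth nonlinearities. Consider the eigenvalues of $S$ together with the sums of one stable and one unstable eigenvalue of $S$. If $S$ is hyperbolic, the spectrum of $A$ must avoid this finite set. Otherwise it must avoid the whole vertical line through each point of the set. The condition is sufficient whatever other resonances are present. If it fails, $(A,B)$ is controllable, and the two spectra are disjoint, then even the linear system has no Lipschitz solution at some smooth exosystem with the prescribed linearization. For nonhyperbolic $S$, this exosystem can be a flat perturbation of a linear one. The criterion remains exact for analytic data, unless the center part of $S$ is a single integrator or a single oscillator.
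\end{abstract}

\noindent\textbf{Key words.} moment, invariance equation, invariant manifold, resonance, center directions, normal form

\noindent\textbf{MSC codes.} 34C45, 34C20, 37D10, 93B11, 93C10

\section{Introduction}\label{sec:intro}

When the system $\dot x=Ax+Bu$ is driven by the exosystem $\dot\omega=S\omega$, $u=L\omega$, its moment is the output restricted to the invariant subspace $x=\Pi\omega$, where $A\Pi+BL=\Pi S$. This Sylvester equation is uniquely solvable if $\sigma(A)\cap\sigma(S)=\varnothing$. For a system $\dot x=f(x,u)$ driven by $\dot\omega=s(\omega)$, $u=l(\omega)$, the subspace is replaced by a graph $x=\pi(\omega)$, and the Sylvester equation by the invariance equation $D\pi\,s=f(\pi,l)$ \cite{Astolfi}. The same equation appears in output regulation \cite{IB}.

Park et al.\ \cite{Park} proved that the invariance equation has a local $\mathcal C^1$ solution under the \emph{strip condition}: no eigenvalue of $A$ lies in the smallest closed vertical strip containing $\sigma(S)\cup i\R$. They then defined the nonlinear moment as a contact class of such solutions, composed with the output map. They single out the gap between the strip condition and disjointness of the spectra as the main open problem of their work \cite[Section~7]{Park}.

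The gap cannot be closed entirely. Consider the polynomial interconnection
\begin{equation}\label{eq:example}
\begin{gathered}
\dot c_1=(i+2c_2)c_1,\qquad \dot c_2=c_2^2-|c_1|^2,\qquad \dot z=(-1+2c_2)z,\\
u=|c_1|^2(1+z),\qquad \dot x=(-\kappa+i\sqrt2)x+u,
\end{gathered}
\end{equation}
with $c_1,x\in\C$ and $c_2,z\in\R$. For every real $\kappa$, the invariance equation has a unique formal power series solution. The strip condition holds for $\kappa\notin[0,1]$. We will see that a $\mathcal C^1$ solution exists exactly for $\kappa\notin\{0,1\}$. Thus most of the strip is harmless, but two values of $\kappa$ carry an obstruction that power series do not detect. Two questions arise.
\begin{itemize}
\item \emph{Which positions of the eigenvalues of $A$ can obstruct the existence of a solution?}
\item \emph{Does avoiding these positions suffice, regardless of the nonlinear terms?}
\end{itemize}

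Invariant manifold theory supplies several sufficient conditions besides spectral gaps. If $\sigma(S)$ lies in one open half-plane, the results of \cite{Llave,CFL} apply under nonresonance conditions, and resonances in the stable setting are treated in \cite{KL}. Subspaces with both stable and unstable directions are treated in \cite{Haller} at nonresonant hyperbolic equilibria. For periodic exosystems, \cite{Aguilar} allows $A$ to be nonhyperbolic.

One can also obtain invariant manifolds by simplifying the whole interconnection. Hartman \cite{Hartman} proved that sinks are $\mathcal C^1$ linearizable, and that a resonance with the sum of a stable and an unstable eigenvalue can prevent this at a saddle. Belitskii \cite{Belitskii} obtained $\mathcal C^1$ linearization at hyperbolic equilibria if no relation of this kind holds among the real parts of the eigenvalues. Takens \cite{Takens} allows center directions, but excludes resonances up to a high order. These hypotheses concern all eigenvalues, so they also forbid relations internal to $S$ or to $A$. Lu et al.\ \cite{Lu} need no nonresonance, but their conjugacy is $\mathcal C^1$ only on the center manifold. Closest to our existence proof is the theory of finitely smooth normal forms of Samovol \cite{Samovol} and Bronstein and Kopanskii \cite{BK}. The idea of removing resonant monomials with two stable or two unstable factors by means of logarithmic time functions comes from there. We give a self-contained proof of the version that we need, with center directions and in the presence of resonant terms that cannot be removed.

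Our main result, Theorem~\ref{thm:main}, is a necessary and sufficient condition. When $A$ and $S$ are both hyperbolic, it has the form suggested by the work of Hartman and Samovol. The main contribution concerns exosystems with center directions, which include those that generate persistent signals. To our knowledge, no exact criterion was available for them. A single imaginary eigenvalue of $S$ turns every forbidden point into a forbidden vertical line, including the points far from the imaginary axis, and nothing between these lines is forbidden.

Section~\ref{sec:prelim} states the criterion. Sufficiency is proved in Section~\ref{sec:existence} and necessity in Section~\ref{sec:nonexistence}. Section~\ref{sec:example} returns to the interconnection \eqref{eq:example}, and Section~\ref{sec:conclusion} concludes. Two technical lemmas are proved in the appendices.

\textbf{Notation.} The spectrum of a matrix $M$ is $\sigma(M)$, and $\sigma_-(M)$ and $\sigma_+(M)$ are its parts in the open left and right half-planes. The matrix is hyperbolic if $\sigma(M)\cap i\R=\varnothing$. Derivatives are denoted by $D$. Smooth means $\mathcal C^\infty$, and a smooth function is flat if its Taylor series at the origin vanishes. The letter $C$ denotes constants that may change from line to line. As in \cite{Park}, the number $3.14\ldots$ is written $\uppi$.

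\section{Preliminaries and problem formulation}\label{sec:prelim}

Consider the cascade
\begin{equation}\label{eq:cascade}
\dot\omega=s(\omega),\qquad \dot x=f(x,l(\omega)),\qquad \omega\in\R^\nu,\quad x\in\R^n,
\end{equation}
where $f$, $l$, and $s$ are smooth and vanish at the origin. Its \emph{linearization} consists of $A=D_xf(0,0)$, $B=D_uf(0,0)$, $L=Dl(0)$, and $S=Ds(0)$. The invariance equation is
\begin{equation}\label{eq:inv}
D\pi(\omega)s(\omega)=f(\pi(\omega),l(\omega)),\qquad \pi(0)=0.
\end{equation}
All solutions are local, that is, defined on some neighborhood $U$ of the origin. For the negative results we also admit nondifferentiable solutions, as in \cite[Remark~4.8]{Park}. A continuous $\pi$ with $\pi(0)=0$ is a solution if $(\omega(t),\pi(\omega(t)))$ is a trajectory of \eqref{eq:cascade} whenever $\omega(t)$ is a trajectory of the exosystem in $U$.

\begin{definition}\label{def:Sigma}
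Let $\Sigma_0(S):=\sigma(S)\cup(\sigma_-(S)+\sigma_+(S))$. The \emph{resonance set} of $S$ is
\[
\Sigma(S):=\begin{cases}\Sigma_0(S),&\text{if $S$ is hyperbolic},\\ \Sigma_0(S)+i\R,&\text{otherwise}.\end{cases}
\]
We call $S$ \emph{exceptional} if its center subspace is a line, or is a plane on which $S$ is invertible.
\end{definition}

\begin{theorem}\label{thm:main}
Fix real matrices $A,B,L,S$ such that $(A,B)$ is controllable and $\sigma(A)\cap\sigma(S)=\varnothing$. The following are equivalent.

\noindent\textbf{(a)} $\sigma(A)\cap\Sigma(S)=\varnothing$.

\noindent\textbf{(b)} For all smooth $f,l,s$ with linearization $(A,B,L,S)$, the equation \eqref{eq:inv} has a $\mathcal C^1$ solution.

\noindent\textbf{(c)} For $f(x,u)=Ax+Bu$ and all smooth $l,s$ with linearization $(L,S)$, the equation \eqref{eq:inv} has a Lipschitz solution.

\noindent If $S$ is not exceptional, the equivalence also holds with ``analytic'' in place of ``smooth.'' The implication from \textbf{(a)} to \textbf{(b)} does not require controllability.
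\end{theorem}

Clearly \textbf{(b)} implies \textbf{(c)}. The other two implications follow from Theorems~\ref{thm:existence} and~\ref{thm:nonexistence}.

\begin{remark}
The set $\Sigma(S)$ is contained in the strip of \cite{Park} and has area zero. If $\sigma(S)$ lies in the open left or right half-plane, then $\Sigma(S)=\sigma(S)$, so the linear condition suffices, even for nonhyperbolic $A$. If $\sigma(S)\subset i\R$, then $\Sigma(S)=i\R$, and the strip condition cannot be relaxed at all. The regularity in \textbf{(b)} cannot be raised to $\mathcal C^2$ in general, by \cite[Example~2]{Park}.
\end{remark}

\section{Normal form construction and the existence of solutions}\label{sec:existence}

The existence proof does not use the cascade structure.

\begin{theorem}\label{thm:existence}
Suppose that $\sigma(A)\cap\Sigma(S)=\varnothing$. Then every smooth vector field $X$ near the origin of $\R^\nu\times\R^n$ with $X(0)=0$ and $DX(0)=\operatorname{diag}(S,A)$ has a locally invariant $\mathcal C^1$ manifold tangent at the origin to $E:=\R^\nu\times\{0\}$. In particular, the equation \eqref{eq:inv} has a $\mathcal C^1$ solution.
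\end{theorem}

Let $X$ be a vector field near the origin of $\R^d$ with $X(0)=0$ and $M:=DX(0)$. Let $R$ be the real matrix that acts as multiplication by $\re\lambda$ on the generalized eigenspace of each $\lambda\in\sigma(M)$. Write $v=(c,y,z)$ for the components of $v\in\R^d$ on which $R$ is zero, negative, and positive, and set $\eta:=(0,y,z)$. Since $M-R$ commutes with $R$ and has imaginary spectrum, the Jordan form gives, for every $\epsilon>0$, an inner product such that
\begin{equation}\label{eq:norm}
R\text{ is symmetric},\qquad |\langle (M-R)e,e\rangle|\le\epsilon\|e\|^2\quad\text{for all }e\in\R^d.
\end{equation}

Use an eigenbasis of $R$, with eigenvalues $r_1,\ldots,r_d$. The \emph{weight} of a monomial $a(c)\eta^\alpha$ is $\sum_j\alpha_jr_j$. A monomial in the $i$th component of a vector field is \emph{resonant} if its weight is $r_i$. A vector field is \emph{resonant} if it is a finite sum of resonant monomials with $\mathcal C^2$ coefficients. Such a field satisfies $X(e^{tR}v)=e^{tR}X(v)$, and it is tangent to $\{y=0\}$ and to $\{z=0\}$. Two fields are \emph{equivalent} if their local flows are conjugate by a $\mathcal C^1$ map $H$ with $H(0)=0$ and $DH(0)=I$.

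\begin{proposition}\label{prop:nf}
Every smooth vector field $X$ with $X(0)=0$ is equivalent to a resonant field of the form
\begin{equation}\label{eq:biaffine}
X_0(v)=(s_0(c),0,0)+J(c)\eta+Q(c)[y,z],
\end{equation}
where $DX_0(0)=M$, the map $Q(c)$ is bilinear, and $Q(0)$ is the resonant part of $D_yD_zX(0)$.
\end{proposition}

The proof uses two lemmas. The first removes the nonresonant terms. It is classical \cite{Takens,Samovol,BK}, and Appendix~\ref{app:nf} proves it in the form stated here.

\begin{lemma}\label{lem:nf}
Every smooth vector field $X$ with $X(0)=0$ is equivalent to a resonant field with the same linear part and the same resonant quadratic terms at the origin.
\end{lemma}

The second lemma solves a resonant invariance equation whose forcing is quadratic in $z$. It needs no separation between the spectra of the base and the fiber. Its proof is in Appendix~\ref{app:graph}.

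\begin{lemma}\label{lem:graph}
For every $d$ and $r_*>0$ there is $\epsilon>0$ with the following property. Let $R$ be a symmetric $d\times d$ matrix whose positive eigenvalues are at least $r_*$, and split $v=(c,y,z)$ as above. Let $R'$ be a square matrix, and let $N(v)$ and $G(v,\xi)$ be globally defined $\mathcal C^1$ maps with $N(0)=0$ and
\begin{equation}\label{eq:equiv}
N(e^{tR}v)=e^{tR}N(v),\qquad G(e^{tR}v,e^{tR'}\xi)=e^{tR'}G(v,\xi).
\end{equation}
Assume the following on the set $\mathcal B$ where $\|y\|,\|z\|,\|\xi\|\le1$ and $c$ is arbitrary.

\noindent\textbf{(H1)} $DN$ is bounded, and the symmetric parts of $DN$ and $D_\xi G$ have norm at most $\epsilon$.

\noindent\textbf{(H2)} The components $N_y,N_z$ of $N$ satisfy $\langle y,N_y\rangle\le0$, and $N_z=0$ when $z=0$.

\noindent\textbf{(H3)} $\|G(v,0)\|\le C\|z\|^2$ and $\|D_vG(v,\xi)\|\le C(\|z\|+\|\xi\|)$.

\noindent Then the cascade
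\begin{equation}\label{eq:aux}
\dot v=Rv+N(v),\qquad \dot\xi=R'\xi+G(v,\xi)
\end{equation}
has a locally invariant $\mathcal C^1$ graph $\xi=\pi(v)$ near the origin, with $\pi=0$ and $D\pi=0$ on $\{z=0\}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:nf}]
We may assume that $R\ne0$ and, by Lemma~\ref{lem:nf}, that $X$ is resonant. Let $X'$ be obtained by deleting all monomials of degree at least two in $z$. It suffices to show that $X$ and $X'$ are equivalent. The same statement for $-X'$ then deletes the monomials of degree at least two in $y$, and leaves \eqref{eq:biaffine}.

Let $r_{\min}$ and $r_{\max}$ be the least and the greatest modulus of a nonzero eigenvalue of $R$. Take $\epsilon$ from Lemma~\ref{lem:graph} with $r_*=r_{\min}/2$, and choose $\delta\in(0,1/2)$ with $\delta(r_{\min}+r_{\max})\le\epsilon$. Choose an inner product satisfying \eqref{eq:norm} with the constant $\delta r_{\min}/2$. Let $\chi$ be a smooth cutoff function equal to one near the origin. Replace $X$ by
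\[
Mv+\chi(c)\bigl(\rho^{-1}X(\rho v)-Mv\bigr),
\]
and do the same to $X'$. Near the origin this conjugates both fields by the same dilation. For small $\rho$, the new fields are globally defined and resonant. On $\{\|y\|,\|z\|\le2\}$ they have bounded first and second derivatives, and the symmetric parts of $DX-R$ and $DX'-R$ have norm at most $\delta r_{\min}$.

Set $R_\delta:=(1-\delta)R$ and
\[
N(v):=X(v)-R_\delta v,\qquad G(v,\xi):=X'(v+\xi)-X(v)-R_\delta\xi.
\]
We apply Lemma~\ref{lem:graph} with both matrices equal to $R_\delta$. Resonance gives \eqref{eq:equiv}, and the choice of $\delta$ gives (H1). The field $X$ is tangent to $\{z=0\}$ and to $\{y=0\}$, and the second fact gives
\[
\langle y,N_y\rangle=\langle y,(X-Rv)_y\rangle+\delta\langle y,Ry\rangle\le\delta r_{\min}\|y\|^2-\delta r_{\min}\|y\|^2=0.
\]
Thus (H2) holds. Finally, (H3) holds because $X'-X$ is at least quadratic in $z$ and the second derivatives are bounded. Along \eqref{eq:aux}, $v$ follows $X$ and $v+\xi$ follows $X'$. Hence $H(v):=v+\pi(v)$ is the required conjugacy.
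\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Choose the eigenbasis of $R$ compatible with $\R^\nu\times\R^n$. It suffices to arrange that the $x$-component of the normal form \eqref{eq:biaffine} vanishes on $E$. The preimage of $E$ under the conjugacy is then the required manifold.

Suppose that $S$ is not hyperbolic. Every monomial of \eqref{eq:biaffine} that is nonzero on $E$ has its weight in $\re\Sigma_0(S)$, a set that contains $0$. A resonant monomial in the $x$-component has its weight in $\re\sigma(A)$. These sets are disjoint by hypothesis, so the $x$-component vanishes on $E$.

Suppose that $S$ is hyperbolic. Consider the operator $q\mapsto Dq(\omega)S\omega-Aq(\omega)$ on the maps $q:\R^\nu\to\R^n$ that are bilinear in the stable and unstable parts of $\omega$. Its eigenvalues are $\lambda_-+\lambda_+-\mu$, with $\lambda_\pm\in\sigma_\pm(S)$ and $\mu\in\sigma(A)$, so it is invertible. A preliminary substitution $x\mapsto x-q(\omega)$ therefore removes these bilinear terms from the $x$-component of $X$. Now apply Proposition~\ref{prop:nf}. On $E$ we have $c=0$ and $X_0=Mv+Q(0)[y,z]$, whose $x$-component vanishes.

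For the cascade \eqref{eq:cascade}, the hypothesis includes $\sigma(A)\cap\sigma(S)=\varnothing$. With $\Pi$ the solution of the Sylvester equation, the substitution $x\mapsto x-\Pi\omega$ makes the linear part $\operatorname{diag}(S,A)$. An invariant $\mathcal C^1$ manifold tangent to $E$ is locally a graph over $\omega$, and so gives a solution of \eqref{eq:inv}.
\end{proof}

\section{Nonexistence on the resonance set}\label{sec:nonexistence}

We now show that every point of $\Sigma(S)$ outside $\sigma(S)$ is an obstruction as well. The system is linear throughout, and only the exosystem is perturbed.

\begin{theorem}\label{thm:nonexistence}
Let $(A,B)$ be controllable, let $\sigma(A)\cap\sigma(S)=\varnothing$, and let $\mu\in\sigma(A)\cap\Sigma(S)$. For every $L$ there is an exosystem with linearization $(L,S)$ such that \eqref{eq:inv}, with $f(x,u)=Ax+Bu$, has no Lipschitz solution. It can be chosen as follows.

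\noindent\textbf{(a)} If $S$ is hyperbolic, $s$ is linear and $l$ is a polynomial of degree at most two.

\noindent\textbf{(b)} If $S$ is not hyperbolic, $s(\omega)-S\omega$ and $l(\omega)-L\omega$ are smooth and flat.

\noindent\textbf{(c)} If $S$ is neither hyperbolic nor exceptional, one can instead take $s$ polynomial of degree at most three and $l$ analytic.

\noindent If $\re\mu=0$, the exosystems in \textbf{(b)} and \textbf{(c)} can be chosen so that there is no continuous solution.
\end{theorem}

In \textbf{(b)}, the function $\Pi\omega$ solves the invariance equation to all orders, so no computation with Taylor coefficients distinguishes the cascade from a linear one.

\subsection{Reduction to a scalar equation}

For each $\lambda\in\sigma(S)$ there is a real invariant subspace, identified with $\R$ or $\C$, on which $S$ is multiplication by $\lambda$. By Definition~\ref{def:Sigma}, $\mu$ has one of the following forms, with $\theta\in\R$ and $\lambda_1,\lambda_2\in\sigma(S)$. To each form we attach a monomial $m$:
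\[
\begin{array}{llll}
\text{(I)}&\mu=i\theta,& S\text{ not hyperbolic},& m=1;\\
\text{(II)}&\mu=\lambda_1+i\theta,& \re\lambda_1\neq0,& m=z;\\
\text{(III)}&\mu=\lambda_1+\lambda_2+i\theta,& \re\lambda_2<0<\re\lambda_1,& m=yz.
\end{array}
\]
We use (I) whenever it applies. In this section $z$ and $y$ are scalar coordinates on the subspaces for $\lambda_1$ and $\lambda_2$, and $c$ ranges over an invariant subspace of the center subspace of $S$. Variables $y,z$ that do not occur in $m$ are omitted. On the direct sum $V$ of these subspaces, consider
\begin{equation}\label{eq:exo}
\dot c=s_0(c),\qquad \dot z=(\lambda_1+b(c))z,\qquad \dot y=\lambda_2y.
\end{equation}
Here $s_0$ has the linear part prescribed by $S$, and $b$ is real with $b(0)=0$. In form (I) we always put $b=0$. We will choose $s_0$, $b$, and a function $\gamma(c)$, with $g:=\gamma(c)m$ vanishing to second order at the origin, so that the equation
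\begin{equation}\label{eq:scalar}
\dot p=\mu p+\gamma(c)m,\qquad p(0)=0,
\end{equation}
along the trajectories of \eqref{eq:exo} has no complex-valued Lipschitz solution $p$ near the origin of $V$. In form (I) it will have no continuous solution.

This suffices. Extend $g$ and the nonlinear part of \eqref{eq:exo} to $\R^\nu$ by composing with a linear projection onto $V$. Adding the latter to $S\omega$ defines $s$, and $V$ is invariant. By controllability there are a complex row vector $e^*$ and a real vector $u_0$ with $e^*A=\mu e^*$ and $e^*Bu_0=1$. Consider the three input maps
\[
l_0=L\omega,\qquad l_1=L\omega+u_0\re g,\qquad l_2=L\omega+u_0\im g.
\]
If all three admitted solutions $\pi_0,\pi_1,\pi_2$, then $p=e^*(\pi_1-\pi_0)+ie^*(\pi_2-\pi_0)$ would solve \eqref{eq:scalar} on $V$, with the same regularity. So one of the exosystems $(l_j,s)$ has the required property.

For a trajectory $c(t)$ of $s_0$, define
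\[
W(t):=\exp\int_0^t\bigl(b(c(t'))-i\theta\bigr)dt',\qquad \mathcal I(T):=\int_{-T}^TW(t)\gamma(c(t))\,dt.
\]

\begin{lemma}\label{lem:obstruction}
Suppose that \eqref{eq:scalar} has a Lipschitz solution, or, in form (I), a continuous solution. Then there are $C,\rho>0$ such that every trajectory with $\sup_{t\in\R}\|c(t)\|\le\rho$ satisfies
\begin{equation}\label{eq:obstruction}
|\mathcal I(T)|\le C\bigl(|W(T)|+|W(-T)|\bigr)\quad\text{for all }T>0.
\end{equation}
In form (I), more precisely,
\begin{equation}\label{eq:obstructionI}
\mathcal I(T)=e^{-i\theta T}p(c(T))-e^{i\theta T}p(c(-T)).
\end{equation}
\end{lemma}

\begin{proof}
In the three forms, respectively, put
\[
q=p(c),\qquad q=\frac{p(c,z)-p(c,0)}{z},\qquad q=\frac{p(c,y,z)-p(c,y,0)-p(c,0,z)+p(c,0,0)}{yz}.
\]
Setting $y$ or $z$ to zero maps trajectories of \eqref{eq:exo} to trajectories. Hence $\dot q=(i\theta-b)q+\gamma$ wherever $m\ne0$, that is, $\frac{d}{dt}(Wq)=W\gamma$. This gives \eqref{eq:obstructionI}. For \eqref{eq:obstruction}, it remains to find a trajectory over $c(t)$ that stays near the origin on $[-T,T]$ and has $|q|\le C$ at both ends.

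In form (I), $q$ is bounded. In form (II), $|q|$ is at most the Lipschitz constant of $p$, and we take $z(0)\neq0$ small enough. In form (III), the numerator is at most $C\min\{|y|,|z|\}$, so $|q|\le C/\max\{|y|,|z|\}$. For small $\rho$, $|y|$ decreases and $|z|$ increases. The trajectory with $y(-T)=z(T)=\rho$ then has the required properties.
\end{proof}

\subsection{Choice of the center dynamics}

Part \textbf{(a)} below is Hartman's example \cite{Hartman}. The resonant orbits in part \textbf{(c)} are an instance of Poincar\'e's classical obstruction. Arguments based on invariant sets that accumulate at the equilibrium also appear in \cite{Strien}.

\begin{proof}[Proof of Theorem~\ref{thm:nonexistence}]
\textbf{(a)} Since $\mu\notin\sigma(S)$, we have form (III) with $\theta=0$ and no variable $c$. Take $\gamma=1$. Then $W=1$ and $\mathcal I(T)=2T$, contradicting \eqref{eq:obstruction}.

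\textbf{(b)} Let $c$ be the scalar coordinate for some $\lambda_0\in\sigma(S)\cap i\R$. Write $r=|c|$, and set
\[
a(r):=e^{-1/r}\sin(1/r),\qquad s_0(c):=\bigl(\lambda_0+a(r)/r\bigr)c.
\]
This is a flat perturbation of $\lambda_0c$, and $\dot r=a(r)$. For each $j\ge1$, fix a trajectory with $c(0)>0$ for which $r(t)$ runs between the consecutive zeros $1/((j+1)\uppi)$ and $1/(j\uppi)$ of $a$. Let $\gamma_j(r)\ge0$ be a nonzero smooth bump function supported in $\{r(t):|t|<1/(1+|\theta|)\}$. Choose $\epsilon_j>0$ decreasing so fast that $\gamma(c):=\sum_j\epsilon_j\gamma_j(|c|)$ is smooth and flat. The argument of $W(t)$ is $-\theta t$. Hence, on each of the fixed trajectories, $\mathcal I(T)$ is eventually constant with positive real part.

In forms (II) and (III), take the flat function $b(c):=a'(|c|)$. Then $|W(t)|=a(r(t))/a(r(0))$, which tends to zero as $t\to\pm\infty$. For large $j$ this contradicts \eqref{eq:obstruction}.

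In form (I), suppose that $p$ is a continuous solution. We may regard $p$ as a function of $r$: average it over rotations if $\lambda_0\ne0$, and restrict it to $c\ge0$ otherwise. At every small zero of $a$, the equation \eqref{eq:scalar} gives $\mu p+\gamma=0$. If $\mu\neq0$, then $p$ vanishes at these zeros, and \eqref{eq:obstructionI} gives $\mathcal I(T)\to0$, a contradiction. If $\mu=0$, we use $\gamma=e^{-1/r}$ instead, which contradicts $\mu p+\gamma=0$ directly.

\textbf{(c)} The center subspace contains an invariant subspace of one of the following four kinds, where $\theta_1,\theta_2>0$.

\emph{Case 1: the eigenvalues are $0$ and $\pm i\theta_1$.} On $\C\times\R$ take
\[
\dot c_1=(i\theta_1+2c_2)c_1,\qquad \dot c_2=c_2^2-|c_1|^2,\qquad \gamma=|c_1|^2.
\]
For every $a>0$ there is a trajectory with $|c_1|=a/(t^2+a^2)$ and $c_2=-t/(t^2+a^2)$. It has norm at most $1/a$ and tends to the origin in both directions of time. In forms (II) and (III), take $b=2c_2$, so that $|W(t)|=a^2/(t^2+a^2)$. For large $a$, \eqref{eq:obstruction} gives $\mathcal I(T)\to0$. In form (I), the same follows from \eqref{eq:obstructionI} and $p(0)=0$. However, the limit of $\mathcal I(T)$ is a positive multiple of
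\[
\int_{-\infty}^\infty\frac{e^{-i\theta t}}{(t^2+a^2)^k}\,dt,\qquad k=2\text{ or }3.
\]
This is positive, because as a function of $\theta$ it is a positive multiple of a convolution power of $e^{-a|\theta|}$.

In the remaining cases we take $b=0$. We find almost periodic trajectories $c^j(t)$ whose closures $K_j$ avoid the origin and shrink to it, and continuous functions $\phi_j$ on $K_j$ such that
\begin{equation}\label{eq:phase}
\phi_j(c^j(t))=e^{i\theta t}.
\end{equation}

\emph{Case 2: a plane on which $S$ is nilpotent.} Take $\dot c_1=c_2^k$, $\dot c_2=-c_1^3$, with $k=1$ for a Jordan block and $k=3$ for the zero matrix. All nonzero orbits are periodic. By scaling, the minimal period $T_0$ varies continuously and tends to infinity at the origin. Choose orbits with $\theta T_0\in2\uppi\Z$.

\emph{Case 3: a Jordan block of size two for $i\theta_1$.} On $\C^2$ take
\[
\dot c_1=i\theta_1c_1+c_2,\qquad \dot c_2=i\theta_1c_2-|c_1|^2c_1.
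\]
Each real periodic orbit of Case~2 with $k=1$, multiplied by $e^{i\theta_1t}$, is a trajectory. A point of its closure determines the point of the real orbit continuously up to sign, and a change of sign is a time shift by $T_0/2$. So it suffices to choose $\theta T_0\in4\uppi\Z$.

\emph{Case 4: two oscillators, possibly with equal frequencies.} On $\C^2$ take $\dot c_1=i(\theta_1+|c_1|^2)c_1$ and $\dot c_2=i\theta_2c_2$. For $j\ge1$ choose $k\in\Z$ and $r>0$ with
\[
jr^2=\theta+k\theta_2-j\theta_1\in(0,\theta_2].
\]
The trajectory through $(r,r)$ satisfies \eqref{eq:phase} with $\phi_j=(c_1/r)^j(c_2/r)^{-k}$.

To finish Cases 2--4, discard finitely many $j$ so that every $K_j$ lies in the open unit ball. Let $\mathcal A$ be the Banach space of power series in the real coordinates of $c$ with absolutely summable complex coefficients and no terms of degree less than two. The mean value
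\[
\mathcal M_j(\gamma):=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Te^{-i\theta t}\gamma(c^j(t))\,dt
\]
is a bounded functional on the continuous functions on $K_j$, and $\mathcal M_j(\phi_j)=1$. Polynomial multiples of $\|c\|^2$ are dense in this space, so $\mathcal M_j$ is nonzero on $\mathcal A$. By Baire's theorem, some $\gamma\in\mathcal A$ has $\mathcal M_j(\gamma)\ne0$ for all $j$. Then $\mathcal I(T)$ is unbounded along every $c^j$, whereas $|W|=1$. This contradicts \eqref{eq:obstruction}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Taking $B=I$ and $L=0$ also shows that, among pairs with disjoint spectra, the hypothesis of Theorem~\ref{thm:existence} is necessary for general vector fields.

\begin{remark}
The analytic statement does not extend to all $S$. Let $\nu=1$ and $S=0$, let $A$ be invertible, and let $s$ be analytic. If $s\equiv0$, the implicit function theorem solves \eqref{eq:inv}. Otherwise \eqref{eq:inv} has the form $\omega^kD\pi=F(\omega,\pi)$ with $F$ smooth, and it has a formal solution. Every formal solution of such an equation is the Taylor series of a smooth solution \cite{Kuznetsov}. Thus nonzero imaginary eigenvalues of $A$ are harmless in this analytic setting, although they belong to $\Sigma(S)$.
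\end{remark}

\section{Illustrative example}\label{sec:example}

\begin{example}
For the interconnection \eqref{eq:example},
\[
\sigma(S)=\{0,\pm i,-1\},\qquad \Sigma(S)=i\R\cup(-1+i\R),\qquad \sigma(A)=\{-\kappa\pm i\sqrt2\}.
\]

\noindent\textbf{Formal solution.} Every sum of eigenvalues of $S$ has an integer imaginary part, and so is not an eigenvalue of $A$. By \cite[Theorem~2.3]{Park}, there is a unique formal solution for every $\kappa$.

\noindent\textbf{Existence.} Theorem~\ref{thm:existence} gives a $\mathcal C^1$ solution for $\kappa\notin\{0,1\}$. This includes $0<\kappa<1$, where the system decays more slowly than the mode $z$ and the strip condition fails.

\noindent\textbf{Nonexistence.} If $\kappa=0$, the restriction of a continuous solution to $\{z=0\}$ would solve \eqref{eq:scalar} in form (I) with $\gamma=|c_1|^2$. If $\kappa=1$ and $\pi$ is a Lipschitz solution, then $\pi(c,z)-\pi(c,0)$ would solve \eqref{eq:scalar} in form (II) with the same $\gamma$ and with $b=2c_2$. Case~1 in the proof of Theorem~\ref{thm:nonexistence} excludes both. For $\kappa=1$ we therefore have an exponentially stable linear system and a polynomial exosystem for which the moment exists as a formal series, but no Lipschitz invariant graph exists.
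\end{example}

\section{Conclusion}\label{sec:conclusion}

For the existence of $\mathcal C^1$ solutions, the strip condition can be replaced by $\sigma(A)\cap\Sigma(S)=\varnothing$. For controllable systems with $\sigma(A)\cap\sigma(S)=\varnothing$, no weaker condition on the linearization works for all smooth data, even if the system is linear and Lipschitz solutions are admitted. The remaining difference from the linear theory has two sources: the interaction of a stable and an unstable mode of the exosystem, and the nonlinear motion in its center directions.

We have not determined the exact criterion for analytic data when $S$ is exceptional. We have also treated existence only, and make no claim about the order of contact between solutions when the strip condition fails.

\appendix

\section{Proof of Lemma~\ref{lem:nf}}\label{app:nf}

Assume $R\neq0$, since otherwise there is nothing to prove. Let $r_{\min}$ be the least modulus of a nonzero eigenvalue of $R$. Fix an inner product satisfying \eqref{eq:norm} with the constant $r_{\min}/4$. Put $\Lambda:=\|M\|+1$, and fix an integer $\ell\ge2$ with $(\ell-1)r_{\min}/2>3\Lambda$.

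We use the center and center-stable manifold theorems, which provide $\mathcal C^k$ manifolds for $\mathcal C^k$ fields, $k<\infty$ \cite{Kelley,Vander}. They have the following consequence.

\smallskip
\noindent\textbf{(CM)} \emph{Let $\dot c=s_0(c)$, $\dot q=F(c,q)$ be a $\mathcal C^k$ cascade with equilibrium $(0,q_0)$. If $Ds_0(0)$ has imaginary spectrum and $D_qF(0,q_0)$ is hyperbolic, then $Dq\,s_0=F(c,q)$, $q(0)=q_0$, has a local $\mathcal C^k$ solution.}
\smallskip

Steps 1--3 consist of finitely many changes of coordinates, each losing finitely many derivatives. We start with $k$ so large that the resulting field is $\mathcal C^{2\ell+2}$.

\textbf{Step 1: invariant manifolds.} Straighten a center-stable manifold by a substitution $z\mapsto z-h_1(c,y)$, and a center manifold inside it by $y\mapsto y-h_2(c)$. Now $\{z=0\}$ and $\{\eta=0\}$ are invariant. Let $s_0(c)$ be the restriction of $X$ to $\{\eta=0\}$, and let $J(c):=DX(c,0,0)$. The matrix $J(c)$ preserves both subspaces.

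\textbf{Step 2: terms linear in $\eta$.} Let $[\,\cdot\,]$ denote the block diagonal part of a matrix with respect to the eigenspaces of $R$. Consider the space of matrices $Z$ with $[Z]=0$ that vanish on $\{\eta=0\}$ and preserve $\{z=0\}$. With $T:=I+Z$, the right-hand side of
\[
DZ\,s_0=JT-T[JT]
\]
belongs to this space whenever $Z$ does. At $c=0$ it equals $MZ-ZM$, which defines a hyperbolic operator on the space. So (CM) gives a solution with $Z(0)=0$. The substitution $v=\tilde v+Z(\tilde c)\tilde\eta$ preserves both invariant subspaces, and it replaces $J$ by $T^{-1}(JT-DZ\,s_0)=[JT]$. We may thus assume that $J(c)$ commutes with $R$. All terms of degree at most one in $\eta$ are then resonant.

\textbf{Step 3: terms of degree $j=2,\ldots,2\ell-1$ in $\eta$.} Let $\mathcal N_j$ be the span of the nonresonant monomial fields of degree $j$ in $\eta$, with constant coefficients, that are tangent to $\{z=0\}$. The nonresonant part $g(c)$ of the terms of degree $j$ of $X$ takes values in $\mathcal N_j$. A substitution $v=\tilde v+q(\tilde c)(\tilde\eta)$ with $q(\tilde c)\in\mathcal N_j$ preserves $\{z=0\}$ and the terms of lower degree. It removes $g$ if
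\[
D_cq\,s_0=Jq-D_\eta q\,J\eta+g.
\]
Since $J$ commutes with $R$, the linear operator on the right preserves $\mathcal N_j$. At $c=0$ its eigenvalues have the nonzero real parts $r_i-\sum_k\alpha_kr_k$. So (CM) gives a solution.

All substitutions so far are tangent to the identity and have nonresonant quadratic parts. They therefore preserve the linear part and the resonant quadratic terms of $X$.

\textbf{Step 4: the remainder.} Taylor's formula in $\eta$ now gives $X=X_{\rm res}+X_++X_-$. Here $X_{\rm res}$ is resonant, $X_+$ is a sum of monomials of degree $\ell$ in $z$ with $\mathcal C^2$ coefficients depending on $v$, and $X_-$ is the same with $y$ in place of $z$. We remove these terms by the limiting argument of \cite{Nelson}.

Both $X$ and $X':=X-X_+$ are tangent to $\{z=0\}$. Cut off their nonlinear parts with the same cutoff function in a sufficiently small ball. The resulting global flows $\varphi_t$ and $\varphi_t'$ have first derivatives bounded by $e^{\Lambda|t|}$ and second derivatives bounded by $Ce^{2\Lambda|t|}$. For $t\ge0$, the $z$-component of $\varphi_{-t}(v)$ has norm at most $e^{-r_{\min}t/2}\|z\|$. The maps $H_t:=\varphi_t'\circ\varphi_{-t}$ satisfy
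\[
\partial_tH_t=\bigl(D\varphi_t'\,(X'-X)\bigr)\circ\varphi_{-t}.
\]
Hence, for $\|z\|\le1$,
\[
\|\partial_tH_t\|+\|D\partial_tH_t\|\le Ce^{3\Lambda t}\bigl(e^{-r_{\min}t/2}\|z\|\bigr)^{\ell-1}.
\]
By the choice of $\ell$, $H_t$ converges in $\mathcal C^1$ as $t\to\infty$. The limit $H$ satisfies $H(0)=0$, $DH(0)=I$, and $H\circ\varphi_t=\varphi'_t\circ H$ locally. Thus $X$ and $X'$ are equivalent. Both $X'$ and $X_{\rm res}$ are tangent to $\{y=0\}$, so the same argument in reversed time removes $X_-$.\qed

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

We use induction on the number of distinct positive eigenvalues of $R$, and prove in addition that
\begin{equation}\label{eq:induction}
\|\pi(v)\|\le C\|z\|^{2-K\epsilon},\qquad \|D\pi(v)\|\le C\|z\|^{1-K\epsilon}.
\end{equation}
Here and below, $K$ denotes constants that depend only on $d$ and $r_*$. Only finitely many of them occur, so we may fix $\epsilon\le r_*/2$ with $K\epsilon\le1/2$ for all of them. If $R$ has no positive eigenvalue, then $G(v,0)=0$ and we take $\pi=0$.

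Otherwise, let $\lambda$ be the largest eigenvalue of $R$. Write $v=(\bar v,\zeta)$, where $\zeta$ is the component in its eigenspace, and let $Pv:=\bar v$. The reduced maps
\[
\bar N(\bar v):=PN(\bar v,0),\qquad \bar G(\bar v,\xi):=G((\bar v,0),\xi)
\]
satisfy the hypotheses of the lemma. This does not require $\{\zeta=0\}$ to be invariant. Let $\bar\pi$ be the solution for the reduced cascade given by the induction hypothesis.

Denote by $\psi_t$ and $\Psi_t$ the flows of $N$ and of $(N,G)$. Put $\mathbf R:=\operatorname{diag}(R,R')$. By \eqref{eq:equiv}, the base flow and the full flow of \eqref{eq:aux} are $\varphi_t=e^{tR}\psi_t$ and $\Phi_t=e^{t\mathbf R}\Psi_t$, and the factors commute. Bars denote the corresponding reduced flows.

\textbf{Step 1: the exit time.} Let $v$ be close to the origin, with $\rho:=\|z\|>0$. Along $\varphi_t$ in $\mathcal B$, (H1) and (H2) show that $\|y\|$ does not increase and that $\frac d{dt}\|z\|\ge r_*\|z\|/2$. Hence $\|z\|$ first reaches $1$, transversally, at a time
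\[
\tau(v)\le(2/r_*)\log(1/\rho).
\]
The function $\tau$ is $\mathcal C^1$, and $\tau(\varphi_h(v))=\tau(v)-h$ for small $|h|$.

Write $a\lesssim b$ if $a\le C\rho^{-K\epsilon}b$. For $0\le t\le\tau(v)+1$ we have $e^{\epsilon t}\lesssim1$. On this interval, along $\psi_t(v)$, the norm $\|y\|$ does not increase and $\|z\|\lesssim\rho$. So the orbit stays in $\mathcal B$, and $\|D\psi_t(v)\|\lesssim1$. Transversality now gives
\begin{equation}\label{eq:Dtau}
\|D\tau(v)\|\le C\|e^{\tau R}D\psi_\tau(v)\|\lesssim e^{\lambda\tau}.
\end{equation}

\textbf{Step 2: transport of the reduced graph.} For $t$ in this interval, put
\[
w:=\psi_t(v),\qquad \bar w:=\bar\psi_{-t}(Pw).
\]
In $\mathcal B$ we have $\|PN-\bar N\circ P\|\le C\|\zeta\|$. So (H1) and Gronwall's inequality give
\[
\|\bar\psi_{t'-t}(Pw)-P\psi_{t'}(v)\|\lesssim\rho,\qquad 0\le t'\le t.
\]
Thus this reduced orbit also stays in $\mathcal B$ with $\|z\|\lesssim\rho$. Moreover $\|\bar w-Pv\|\lesssim\rho$, so $\bar w$ lies in the domain of $\bar\pi$ when $v$ is small. Define the function $\pi_t$ near $Pw$, and the vector $F(t,v)$, by
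\begin{equation}\label{eq:F}
\bar\Psi_t(\bar w,\bar\pi(\bar w))=(Pw,\pi_t(Pw)),\qquad \Psi_t(v,F(t,v))=(w,\pi_t(Pw)).
\end{equation}
In words, we carry the graph of $\bar\pi$ forward by $\bar\Psi_t$, extend it independently of $\zeta$, and carry it back by $\Psi_{-t}$.

Along either flow, (H1) and (H3) give the following inequalities for the fiber variable and for a tangent vector $(\delta v,\delta\xi)$:
\begin{gather*}
\Bigl|\tfrac d{dt}\|\xi\|\Bigr|\le\epsilon\|\xi\|+C\|z\|^2,\qquad \Bigl|\tfrac d{dt}\|\delta v\|\Bigr|\le\epsilon\|\delta v\|,\\
\Bigl|\tfrac d{dt}\|\delta\xi\|\Bigr|\le\epsilon\|\delta\xi\|+C(\|z\|+\|\xi\|)\|\delta v\|.
\end{gather*}
Hence the bounds $\|\xi\|\lesssim\rho^2$ and $\|\delta\xi\|\lesssim\rho\|\delta v\|$ propagate from either end of these orbit segments. They hold on the graph of $\bar\pi$ at $\bar w$, by \eqref{eq:induction}. It follows that the orbits in \eqref{eq:F} exist and stay in $\mathcal B$, that $F$ is $\mathcal C^1$, and that
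\begin{equation}\label{eq:Fbounds}
\|\pi_t(Pw)\|+\|F\|\lesssim\rho^2,\qquad \|D\pi_t(Pw)\|+\|D_vF\|\lesssim\rho.
\end{equation}
Define $\pi(v):=F(\tau(v),v)$ for $z\neq0$, and $\pi(v):=0$ for $z=0$.

\textbf{Step 3: invariance.} Replace $(t,v)$ by $(t-h,\varphi_h(v))$, with $|h|$ small. Then $w$ becomes $e^{hR}w$, and $\bar w$ becomes $\bar\varphi_h(\bar w)$. Since the graph of $\bar\pi$ is invariant, the point $(\bar w,\bar\pi(\bar w))$ is moved by $\bar\Phi_h$. By the first identity in \eqref{eq:F}, $(w,\pi_t(Pw))$ is then moved by $e^{h\mathbf R}$. By the second, $(v,F(t,v))$ is moved by $e^{h\mathbf R}\Psi_h=\Phi_h$. That is,
\[
\Phi_h(v,F(t,v))=\bigl(\varphi_h(v),F(t-h,\varphi_h(v))\bigr).
\]
Taking $t=\tau(v)$ proves that the graph of $\pi$ is invariant where $z\ne0$. The set $\{z=0,\ \xi=0\}$ is invariant by (H2) and (H3).

\textbf{Step 4: differentiability.} The large derivative \eqref{eq:Dtau} has to be compensated by $\partial_tF$. The transported graph satisfies $\partial_t\pi_t+D\pi_t\,\bar N=\bar G(\cdot,\pi_t)$. Differentiating the second identity in \eqref{eq:F} with respect to $t$ therefore gives
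\[
Y\,\partial_tF=\bar G(Pw,\pi_t)-G(w,\pi_t)+D\pi_t\bigl(PN(w)-\bar N(Pw)\bigr).
\]
Here $\pi_t$ and $D\pi_t$ are evaluated at $Pw$, and $Y$ is the derivative of the fiber component of $\Psi_t$ with respect to $\xi$. By (H1), $\|Y^{-1}\|\lesssim1$. Both differences on the right compare values at $w$ and at $(Pw,0)$. Let $\zeta_w$ be the $\zeta$-component of $w$. Then (H1), (H3), and \eqref{eq:Fbounds} yield
\[
\|\partial_tF\|\lesssim\rho\,\|\zeta_w\|.
\]
At $t=\tau(v)$, the point $e^{\tau R}w=\varphi_\tau(v)$ has $\|z\|=1$, so $\|\zeta_w\|\le e^{-\lambda\tau}$. Together with \eqref{eq:Dtau} and \eqref{eq:Fbounds}, this gives
\[
\|D\pi(v)\|\le\|D_vF\|+\|\partial_tF\|\,\|D\tau\|\lesssim\rho+\rho\,e^{-\lambda\tau}e^{\lambda\tau}\lesssim\rho.
\]
Thus \eqref{eq:induction} holds for $z\neq0$. Since $K\epsilon\le1/2$, it follows that $\pi$ is $\mathcal C^1$ across $\{z=0\}$, with zero derivative there. The induction is complete.\qed

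\end{document}
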